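# One Grid Suffices: A Direct Reduction from SAT to Overlapping Chunk Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented generation (RAG) indexes a document by contiguous chunks, which may overlap. Zhao et al. (2026) proved that it is NP-complete to decide whether chunks within a given budget can cover all question–evidence pairs. Their proof takes its hardness from a separate theorem on covering grid segments. We prove the full result directly from SAT, using only Cook's theorem. The reduction places a rectangular array of $2\times2$ cells on the document, and the budget forces exactly one chunk to start in each cell. The choice of top or bottom records a truth value, and the choice of left or right locates a true literal. The same instance handles chunks of length at most $L$ and of length exactly $L$.

## 1 Introduction

QESChunker (Zhao et al., 2026) builds a chunk index by maximizing the evidence it covers for a set of questions. A dynamic program solves this problem when the chunks must partition the document. The main theorem of that paper, its Theorem 1, says that the problem becomes NP-hard when chunks may overlap.

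The existing proof is the last link of a chain. It starts from Grid Segment Covering, whose hardness Bergren et al. (2020) obtain by a gadget reduction from planar vertex cover. Checking the result from first principles therefore means also checking the hardness of a planar problem, its layout on a grid, and the gadgets.

We replace the whole chain with one reduction, about as long as its last link alone. Our contributions are:

1. **A self-contained proof.** We start from an arbitrary CNF formula and generate every question from one template (§4.1–4.2). No planarity, graph drawing, wire routing, or crossover gadget is needed.
2. **The full statement.** Every question has one evidence block and two hits, the weights are uniform, and the structural prior is zero. A single verification covers both length conventions (Appendix A).

## 2 Related Work

**Chunking and segment covering.** The closest work is Zhao et al. (2026), which builds on Bergren et al. (2020). We retain three devices from their argument: numbering a grid line by line, placing an evidence block between two distant hits, and making chunks so long that the budget bounds their number. We use no lemma or theorem from either paper.

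**Reductions on grids.** Fowler et al. (1981) proved hardness of packing and covering with squares using wires and crossovers. The idea that the two coordinates of one object can carry independent signals appears in grid tiling reductions (Marx and Sidiropoulos, 2014). Abrahamsen and Stade (2024) use it with four positions per object, as we do. Repeating the clause list until monotonically changing variables stabilize is a device of Lokshtanov et al. (2011). Our left/right choices play the role of the auxiliary variables in the textbook splitting of a long clause. What we add is that moving a hit by one block lets a question test a literal, so clauses and variables can share the same cells.

## 3 Problem Setup and Coverage Objective

A document consists of blocks $1,\dots,n$. A chunk is an integer interval $C=[a,b]\subseteq[1,n]$ and costs $|C|=b-a+1$. Each of $m$ questions $q$ has a set $R_q$ of *evidence blocks* and a set $H_q$ of *hits*. The coverage of a chunk family $S$ is

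$$
f_{\mathrm{cov}}(S)=\sum_{q=1}^m\sum_{r\in R_q}\frac{\mathbf 1[\text{some } C\in S \text{ contains } r \text{ and meets } H_q]}{m\,|R_q|}.
$$

The full QESChunker objective adds a structural prior, which is zero throughout this paper. When $|R_q|=1$, we say that a chunk *covers* $q$ if it contains the evidence block and at least one hit. If all questions have this form, $f_{\mathrm{cov}}(S)=1$ means that every question is covered.

Our only external input is that SAT, the satisfiability problem for formulas in conjunctive normal form, is NP-complete (Cook, 1971).

## 4 Overlap Selection Is NP-hard

**Theorem 1** (Zhao et al., 2026). *Given a document, its questions, and integers $L$ and $B_{\mathrm{index}}$, it is NP-complete to decide whether some family $S$ of chunks of length at most $L$ satisfies*

$$
\sum_{C\in S}|C|\le B_{\mathrm{index}}\qquad\text{and}\qquad f_{\mathrm{cov}}(S)=1.
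$$

*This holds even if every question has $|R_q|=1$, $|H_q|=2$, and weight $1/m$, and the structural prior is zero. Hence maximizing coverage under the budget is NP-hard. Both assertions remain true if every chunk must have length exactly $L$.*

### 4.1 Cells and targets

Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_v$, where $v\ge1$, and with at least one clause. Write its clause list $v+1$ times in succession, obtaining $K_1,\dots,K_c$. Set

$$
k=cv,\qquad W=2k+2,\qquad L=W+2,\qquad B_{\mathrm{index}}=kL,\qquad n=(2c+2)W.
$$

Picture the document in lines of width $W$, so that block $yW+z$ with $0\le z<W$ lies in line $y$ and column $z$. For $1\le i\le c$ and $1\le j\le v$, *cell* $(i,j)$ is the $2\times2$ square in lines $2i-1$ (top) and $2i$ (bottom), and columns $2j-1$ (left) and $2j$ (right). These $k$ cells are disjoint.

For a block $p$ and bits $\alpha,\beta\in\{0,1\}$, let $Q(p,\alpha,\beta)$ be the question with

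$$
R=\{p+W+1\},\qquad H=\{p+1+\alpha,\ \ p+2W+1-\beta\}. \tag{1}
$$

The length-$L$ interval $C_t=[t,t+W+1]$ contains the evidence block exactly when $p\le t\le p+W+1$. In that case it contains the first hit exactly when $t\le p+1+\alpha$, and the second exactly when $t\ge p+W-\beta$. So for every integer $t$,

$$
C_t\text{ covers }Q(p,\alpha,\beta)\iff t\in[p,\ p+1+\alpha]\cup[p+W-\beta,\ p+W+1]. \tag{2}
$$

Call the set on the right the question's *target*. It is the $2\times2$ square with top-left corner $p$, with its top extended $\alpha$ blocks to the right and its bottom extended $\beta$ blocks to the left. All targets below stay within columns $0,\dots,2v+1$. Since $2v+1<W$, none wraps around a line.

### 4.2 Variable and clause questions

**Variable questions.** For $1\le y<2c$ and $1\le j\le v$, include $Q(yW+2j-1,0,0)$. Its target $X(y,j)$ is the square in lines $y,y+1$ and columns $2j-1,2j$. In particular, cell $(i,j)$ is itself the target $X(2i-1,j)$.

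**Clause questions.** For $1\le i\le c$ and $0\le j\le v$, include $Q((2i-1)W+2j,\alpha,\beta)$ with

$$
\alpha=\mathbf 1[x_{j+1}\in K_i],\qquad \beta=\mathbf 1[\neg x_j\in K_i].
$$

Here $x_{v+1}$ and $\neg x_0$ belong to no clause. Figure 1 shows the target $Y(i,j)$.

```
            cell (i,j)   cell (i,j+1)
top           .   #    |    #   α
bottom        β   #    |    #   .
```

*Figure 1: The target $Y(i,j)$ consists of the blocks marked #, together with each lettered block whose bit is 1.*

Thus the part of $Y(i,j)$ that lies in cells is the union of

- **(a)** the right half of cell $(i,j)$ and the left half of cell $(i,j+1)$, where these cells exist;
- **(b)** the bottom half of cell $(i,j)$ if $\neg x_j\in K_i$, and the top half of cell $(i,j+1)$ if $x_{j+1}\in K_i$.

*Proof sketch of Theorem 1.* The budget allows one starting block per cell. Read top as true and bottom as false. Along the $i$-th row of cells, the starting blocks can meet all but one of the targets $Y(i,j)$ through (a). The remaining target must be met through (b), which exhibits a true literal of $K_i$. The variable questions let each variable change value at most once from row to row, so some copy of the clause list is satisfied by a single assignment. Appendix A contains the complete verification.

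## 5 Limitations

The contribution is a new proof of a known theorem. As in the original reduction, $L$ grows with the input, and no constant-factor inapproximability follows. The instances of Zhao et al. (2026) place both hits equally far from the evidence, which the theorem does not require. In ours the two distances may differ by one.

## 6 Conclusion

The hardness of overlapping chunk selection follows directly from SAT. Once the document is arranged in lines, a two-hit question asks for a chunk starting in a small square. A rectangular array of such squares, with one extra block for each literal occurrence, encodes any CNF formula.

## Appendix A: Full proof of Theorem 1

Consider the instance of §4.1–4.2. The forward implication produces chunks of length exactly $L$, and the reverse implication assumes only length at most $L$. Together they therefore prove both versions of the theorem.

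**Forward implication.** Fix an assignment satisfying $\varphi$. For each $i$, choose $s_i\in\{0,\dots,v\}$ so that $\neg x_{s_i}$ or $x_{s_i+1}$ is a true literal of $K_i$. From each cell $(i,j)$, pick the block that is

- on top if $x_j$ is true, and on the bottom otherwise;
- on the left if $j\le s_i$, and on the right otherwise.

Let $T$ be the set of these $k$ blocks. Within columns $2j-1,2j$ and lines $1,\dots,2c$, the set $T$ meets every odd line or every even line. Hence it meets every $X(y,j)$. It also meets every $Y(i,j)$:

- If $j<s_i$, the block in cell $(i,j+1)$ is on the left, so (a) applies.
- If $j>s_i$, the block in cell $(i,j)$ is on the right, so (a) applies.
- If $j=s_i$, the chosen literal is true, so (b) applies.

By (2), the chunks $C_t$ with $t\in T$ cover every question. Their total cost is $kL=B_{\mathrm{index}}$.

**Reverse implication.** Suppose chunks of length at most $L$ cover every question within the budget. Discard those that cover nothing. By (1), each hit is at distance at least $W-1$ from its evidence block, so each remaining chunk costs at least $W$. Since $(k+1)W=kL+2$, at most $k$ chunks remain.

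Let $T$ be the set of their starting blocks. A chunk starting at $t$ is contained in $C_t$, so by (2) the set $T$ meets every target. The $k$ disjoint cells are targets, so $T$ has exactly one block in each cell and none elsewhere. Define an assignment $\sigma_i$ by making $x_j$ true exactly when the block in cell $(i,j)$ is on top.

*Each $\sigma_i$ satisfies $K_i$.* Take the largest $s\in\{0,\dots,v\}$ such that the blocks in cells $(i,1),\dots,(i,s)$ are all on the left. Cell $(i,s)$, if it exists, has its block on the left. Cell $(i,s+1)$, if it exists, has its block on the right. So $T$ misses part (a) of $Y(i,s)$ and must meet part (b). This says that $\neg x_s$ or $x_{s+1}$ is a literal of $K_i$ that is true under $\sigma_i$.

*Some $\sigma_i$ satisfies $\varphi$.* If $x_j$ were true under $\sigma_i$ and false under $\sigma_{i+1}$, its blocks in these two cells would lie in lines $2i-1$ and $2i+2$, and $T$ would miss $X(2i,j)$. So each variable changes value at most once along $\sigma_1,\dots,\sigma_c$, and there are at most $v$ changes in total. On one of the $v+1$ copies of the clause list, $\sigma_i$ is therefore constant. That assignment satisfies every clause of $\varphi$.

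**Polynomial size and NP membership.** Every block used by a question, or by a chunk in the forward implication, is positive and at most $(2c+1)W+2v+1\le n$. The instance has $n=O(c^2v)$ blocks and $m=O(cv)$ questions, so it can be built in polynomial time. Each question has one evidence block, two distinct hits, and weight $1/m$.

For membership in NP, any feasible family with full coverage can be pruned to at most one chunk per question–evidence pair. The lengths, cost, and coverage of the pruned family can be checked in polynomial time. Finally, an exact maximizer decides whether coverage $1$ is attainable, so maximization is NP-hard. $\square$
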